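# A Short Proof of Asymptotic Normality for the Online Generalized Method of Moments

Claude

*Autonomous unpublished manuscript*

**Abstract**

Estimators for streaming time series have to be updated without revisiting old observations. The online generalized method of moments (OGMM) of Leung, Shen, Chan and Shao does this with one explicit step per batch. Their main theorem states that OGMM has the same normal limit as offline GMM when each batch size is of smaller order than the square of the preceding sample size.

We give a short proof of this theorem in both of its regimes. Once the update is centered at the true parameter, one Taylor bound and one induction suffice. The proof needs no preliminary consistency theorem for the online iterates, no bounds on distances between iterates, and no summation inequalities for batch sizes. The same argument yields the accompanying consistency theorems and the limit of the online Sargan–Hansen statistic.

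## 1 Introduction

The generalized method of moments (GMM; Hansen, 1982) estimates a parameter by making a vector of sample moments small. It accommodates serial dependence and over-identification, but every evaluation of its criterion passes through the whole sample. This is impractical when data keep arriving and cannot be stored.

Leung, Shen, Chan and Shao (2025), henceforth LSCS, proposed to keep only a linear approximation to the moments of each batch. They showed that the resulting OGMM estimator is asymptotically normal and as efficient as offline GMM (their Theorem 3). Their proof compares the stored approximation with the full-sample moment at the newest estimate. The error of that comparison depends on the distance from the newest estimate to every earlier one, and most of the proof is spent controlling these distances.

The aim of this article is to remove that part of the argument. Our contributions are the following.

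(a) We prove the main theorem of LSCS from an exact identity for the estimation error and a single Taylor bound. One induction covers both of their regimes.

(b) We deduce their other three theorems from the same two ingredients. For fixed batch sizes, their hypotheses turn out to give almost sure convergence, and their contraction assumption on the Gauss–Newton map is not needed.

(c) We delimit the main theorem with two examples. It can fail if the number of batches diverges, and it fails if an apparent misprint in the dependence condition is taken literally.

Section 2 discusses earlier work and fixes notation. Section 3 derives the identity, Section 4 states the theorems with the numbering of LSCS, and Section 5 concludes. Proofs and examples are in the Supplement. **The whole proof of the main theorem consists of Section 3.2, Section B.2 and the two short lemmas of Section D**, the second of which concerns only the offline starting value.

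## 2 Literature review

Let $x_1,x_2,\ldots$ be a time series, divided into consecutive batches $D_1,\ldots,D_b$ of deterministic sizes $n_1,\ldots,n_b$. Let $g(\theta,x)\in\mathbb R^q$ be a moment function for a parameter $\theta^*\in\Theta\subset\mathbb R^p$, where $q\ge p$. Put
$$
N_k=\sum_{i=1}^k n_i,\qquad G_i(\theta)=\sum_{t=N_{i-1}+1}^{N_i}g(\theta,x_t),\qquad \bar g_k(\theta)=\frac1{N_k}\sum_{i=1}^kG_i(\theta),
$$
with $N_0=0$. Offline GMM minimizes $\bar g_b(\theta)^\top\hat W\bar g_b(\theta)$ over $\Theta$ for a weighting matrix $\hat W$; Hall (2005) gives a textbook account.

One route to online estimation is stochastic approximation. Chen et al. (2025) developed it for linear GMM, and Nguyen (2026) analyzed the nonlinear version. Those estimators differ from OGMM. The only earlier proof of the OGMM limit theorem that we know is the one in LSCS.

The other route is linearization, and the ingredients of our proof come from that literature. The efficiency of one Newton step goes back to Le Cam (1956); see also Newey and McFadden (1994, Section 3.4). It is classical that a starting error of order $o_p(n^{-1/4})$ suffices; see Robinson (1988). Sums of batchwise linearizations were used by Lin and Xi (2011), Schifano et al. (2016) and Luo and Song (2020). In particular, Schifano et al. solve the summed equations in closed form for arbitrary expansion points in the exactly identified case.

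The closest argument to ours is Lemma 1 of Kovalev, Mishchenko and Richtárik (2019). They center an incremental Newton step at the optimum and bound its error by the mean squared error of the stored expansion points. Gao et al. (2026) and Ham, Yu and Jacobson (2026) use a similar quadratic dependence for high-dimensional renewable estimators.

LSCS themselves expand the stored moments at $\theta^*$ in the proof of their Lemma 1, in order to show that a summary statistic tends to zero. We also recall a telescoped form of the update from their first arXiv version, although we have not rechecked it. We therefore claim no novelty for the algebra or the Taylor bound. What we add is the observation that they prove the limit theorems directly.

Throughout, $\nabla$ is the Jacobian in $\theta$, and $\|\cdot\|$ is the Euclidean norm or the induced operator norm. For a $q\times p$ matrix $A$ and a $q\times q$ matrix $M$, write
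$$
\mathcal H(A,M)=(A^\top MA)^{-1}A^\top M .
$$
This map is continuous on the open set where the inverse exists, and there $\mathcal H(A,M)A=I_p$.

## 3 Methodology

### 3.1 Explicit online estimation

Let $\hat W_1,\hat W_2,\ldots$ be symmetric positive semi-definite matrices, which may depend on the data. Unless stated otherwise, $\hat\theta_1$ is a GMM estimator computed from $D_1$ with weight $\hat W_1$. After $k$ batches, OGMM stores
$$
V_k=\frac1{N_k}\sum_{i=1}^k\nabla G_i(\hat\theta_i),\qquad
U_k=\frac1{N_k}\sum_{i=1}^k\left\{G_i(\hat\theta_i)+\nabla G_i(\hat\theta_i)(\hat\theta_k-\hat\theta_i)\right\}. \tag{3.1}
$$
For $k\ge2$, let $\hat V_k$ and $\hat U_k$ be the same expressions with every occurrence of $\hat\theta_k$ replaced by $\hat\theta_{k-1}$. The update of LSCS is
$$
\hat\theta_k=\hat\theta_{k-1}-\mathcal H(\hat V_k,\hat W_k)\hat U_k. \tag{3.2}
$$
If an inverse does not exist or an iterate leaves $\Theta$, the later quantities may be defined arbitrarily. The proofs of Theorems 1, 3 and 4 show that this event has vanishing probability.

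### 3.2 Centering at the true parameter

Given points $\tau=(\tau_1,\ldots,\tau_k)$ in $\Theta$, linearize the $i$-th batch at $\tau_i$. The resulting affine approximation to $\bar g_k(\theta)$ is $a(\tau)+A(\tau)(\theta-\theta^*)$, where
$$
A(\tau)=\frac1{N_k}\sum_{i=1}^k\nabla G_i(\tau_i),\qquad
a(\tau)=\frac1{N_k}\sum_{i=1}^k\left\{G_i(\tau_i)-\nabla G_i(\tau_i)(\tau_i-\theta^*)\right\}. \tag{3.3}
$$
For $k\ge2$, the *expansion points of step $k$* are $\tau=(\hat\theta_1,\ldots,\hat\theta_{k-1},\hat\theta_{k-1})$. By definition,
$$
\hat V_k=A(\tau),\qquad \hat U_k=a(\tau)+A(\tau)(\hat\theta_{k-1}-\theta^*).
$$
Substitute these into (3.2). Since $\mathcal H(A,M)A=I_p$, the term $\hat\theta_{k-1}-\theta^*$ cancels, leaving
$$
\boxed{\;\hat\theta_k-\theta^*=-\mathcal H\{A(\tau),\hat W_k\}\,a(\tau).\;} \tag{3.4}
$$

Identity (3.4) also holds for $k=1$, with the single expansion point $\tau_1=\hat\theta_1$, whenever $\hat\theta_1$ is interior and the inverse exists. Indeed, the first-order condition for GMM is $A(\tau)^\top\hat W_1\{a(\tau)+A(\tau)(\hat\theta_1-\theta^*)\}=0$.

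### 3.3 Connections and differences

For $k\ge2$, the right side of (3.4) involves only estimates whose rates are already known by induction. Their errors enter $a(\tau)$ only through Taylor remainders. Nothing has to be established about $\hat\theta_k$ before its limit law is derived. Table 1 lists the steps this removes.

| Step | LSCS | Present proof |
|---|---|---|
| Consistency of the new online iterate | Prior induction | Not needed |
| Expansion of $\bar g_b(\hat\theta_b)$ | About $\theta^*$ and about earlier iterates | Not needed |
| Rates for $\hat\theta_b-\hat\theta_{b-1}$ and $\hat\theta_b-\hat\theta_i$ | Derived from a further expansion | Not needed |
| Sums involving batch sizes | Three inequalities | Only $n_i\le N_i\le N_k$ |
| Cases | $b=2$ and $b>2$, in each regime | One induction |

*Table 1: Comparison of the two proofs of asymptotic normality.*

## 4 Theory

As in LSCS, $b$ is an arbitrary fixed positive integer, except in Theorem 2. Limits are taken in one of two regimes:

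(a) $\min(n_1,\ldots,n_b)\to\infty$;

(b) $n_1\to\infty$, while the later batch sizes need not diverge.

### 4.1 Consistency

**Assumption 1 (Data).** The sequence $\{x_t\}$ is strictly stationary and ergodic.

**Assumption 2 (Model).** The set $\Theta$ is compact with $\theta^*$ in its interior. Each $g(\cdot,x)$ is continuously differentiable on $\Theta$, and $\mathbb E\sup_{\theta\in\Theta}\|g(\theta,x_1)\|<\infty$. The function $\mu(\theta)=\mathbb Eg(\theta,x_1)$ vanishes exactly at $\theta^*$. The matrix $V=\mathbb E\nabla g(\theta^*,x_1)$ exists and has rank $p$.

**Assumption 3 (Weights).** Each of $\hat W_1,\ldots,\hat W_b$ converges in probability to a positive definite matrix $W$.

**Assumption 4 (Central limit theorem).** For a positive definite $\Sigma$, we have $n^{-1/2}\sum_{t=1}^ng(\theta^*,x_t)\xrightarrow{d}\mathrm N(0,\Sigma)$.

**Assumption 5 (Local smoothness).** There are $L<\infty$ and a ball $B\subset\Theta$ centered at $\theta^*$ for which the condition belonging to the regime holds.

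(a) For $\theta\in B$, we have $\|\mathbb E\nabla g(\theta,x_1)-V\|\le L\|\theta-\theta^*\|$. In addition, for $i\le b$,
$$
\delta_i:=\sup_{\theta\in B}\left\|n_i^{-1}\nabla G_i(\theta)-\mathbb E\nabla g(\theta,x_1)\right\|=o_p(1).
$$

(b) For $\theta\in B$ and all $x$, we have $\|\nabla g(\theta,x)-\nabla g(\theta^*,x)\|\le L\|\theta-\theta^*\|$. In this regime we set $\delta_i=0$.

In either regime, the triangle inequality gives
$$
\|\nabla G_i(\theta)-\nabla G_i(\theta^*)\|\le n_i\left(L\|\theta-\theta^*\|+2\delta_i\right),\qquad\theta\in B. \tag{4.1}
$$
This is why the regimes need not be treated separately.

Assumptions 1–3 collect Assumptions 1–9 of LSCS. The rank condition is implicit there, since they invert $V^\top WV$. Assumption 5(a) is their 11(a) together with 12(a)(i), and Assumption 5(b) is their 11(b). We do not use their 12(b).

Assumption 4 is the consequence that LSCS draw from their dependence condition, Assumption 10, and they allow any other condition that ensures it. Their condition takes $x_t$ to be a function of iid innovations up to time $t$. Let $\mathcal F_t$ be the filtration of the innovations, and let $\mathcal P_0=\mathbb E(\cdot\mid\mathcal F_0)-\mathbb E(\cdot\mid\mathcal F_{-1})$. If $g(\theta^*,x_t)$ is centered and square integrable, and
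$$
\sum_{t\ge0}\left\{\mathbb E\|\mathcal P_0g(\theta^*,x_t)\|^2\right\}^{1/2}<\infty, \tag{4.2}
$$
then the central limit theorem holds with $\Sigma$ equal to the long-run variance (Hannan, 1973; Wu, 2011, Theorem 3). LSCS cite this result but print (4.2) without the square root. Example 2 shows that the root cannot be omitted.

**Theorem 1 (Consistency).** *Under Assumptions 1–3 and 5, $\hat\theta_b\xrightarrow{p}\theta^*$ in both regimes.*

The next result concerns a growing number of batches of fixed size, with an arbitrary starting estimator. Section A states its stability condition and derives it from the hypotheses of LSCS.

**Theorem 2 (Consistency with fixed batch size).** *Let $n_i=n_0$ for all $i$, and let Assumptions 1, 2 and A.1 hold. As $b\to\infty$, almost surely $\hat\theta_b\to\theta^*$, $\hat V_b\to V$ and $\hat U_b\to0$.*

### 4.2 Asymptotic normality

**Theorem 3 (Main theorem).** *Let Assumptions 1–5 hold, and let $n_i=o(N_{i-1}^2)$ for $2\le i\le b$. In regime (a), assume also that $\delta_i=O_p(n_i^{-1/2})$ for $i\le b$. Put $H=\mathcal H(V,W)$. Then, in both regimes,*
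$$
\sqrt{N_b}(\hat\theta_b-\theta^*)=-H\sqrt{N_b}\,\bar g_b(\theta^*)+o_p(1)\xrightarrow{d}\mathrm N(0,H\Sigma H^\top). \tag{4.3}
$$
*For $b\ge2$, this holds with any $\sqrt{n_1}$-consistent estimator as $\hat\theta_1$.*

The rate for $\delta_i$ is Assumption 12(a)(ii) of LSCS. When $W=\Sigma^{-1}$, the limiting variance is the efficient GMM variance $(V^\top\Sigma^{-1}V)^{-1}$.

**Remark 1 (The rate conditions).** Batch $k$ is first linearized at a point with error $O_p(N_{k-1}^{-1/2})$. The growth condition is equivalent to $N_{k-1}^{-1/2}=o(N_k^{-1/4})$, which is the classical requirement for one-step estimation. The proof also works unchanged under the weaker rate $\delta_i=O_p(n_i^{-1/4})$.

### 4.3 Over-identifying restrictions test

**Theorem 4.** *Put $R=I_q-W^{1/2}V(V^\top WV)^{-1}V^\top W^{1/2}$, with symmetric square roots. Under the conditions of Theorem 3,*
$$
\hat W_b^{1/2}\sqrt{N_b}\,U_b\xrightarrow{d}\mathrm N(0,RW^{1/2}\Sigma W^{1/2}R).
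$$
*If moreover $W=\Sigma^{-1}$ and $\hat\Sigma\xrightarrow{p}\Sigma$, then $N_bU_b^\top\hat\Sigma^{-1}U_b\xrightarrow{d}\chi^2_{q-p}$.*

LSCS likewise use efficient weighting for the last assertion, by taking $\hat W=\hat\Sigma^{-1}$ in their proof.

## 5 Discussion

Each OGMM update solves a linear GMM problem exactly. Its error is therefore determined by the slope of the stored affine function and by the value of that function at $\theta^*$. Bounding these two quantities gives all four theorems.

Like the main theorem of LSCS, ours takes convergence of the weights as a hypothesis, and we have not revisited their long-run variance estimator. Identity (3.4) and Lemma 1 hold for any number of batches, so they may be useful for proving normality when $b$ diverges. Example 1 shows that such a result would need more than $\max_in_i/N_{i-1}^2\to0$.

# Supplement

Section A gives the condition for Theorem 2. Sections B and C prove the theorems, Section D proves the two lemmas, and Section E contains the examples. We translate the parameter so that $\theta^*=0$. By Birkhoff's ergodic theorem,
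$$
\bar g_k(0)\to0\quad\text{and}\quad\nabla\bar g_k(0)\to V\quad\text{almost surely as }N_k\to\infty. \tag{S}
$$

## A Consistency under fixed batch size

**Assumption A.1 (Stability).** The set $\Theta$ is convex, no iterate leaves it, and the inequality in Assumption 5(b) holds on all of $\Theta$. There is a matrix $W$ such that, for each $\eta>0$, some constants $r,\epsilon,C>0$ and some integer $b_0\ge1$ satisfy the following.

(a) $C(2Lr^2+\epsilon)\le r$.

(b) If $\|A-V\|\le Lr+\epsilon$ and $M$ is symmetric with $\|M-W\|\le\epsilon$, then $\mathcal H(A,M)$ exists and has norm at most $C$.

(c) With probability at least $1-\eta$, we have $\|\hat\theta_k\|\le r$ for all $k\le b_0$, and
$$
\max\left\{\|\bar g_k(0)\|,\ \|\nabla\bar g_k(0)-V\|,\ \|\hat W_k-W\|\right\}\le\epsilon\quad\text{for all }k>b_0 .
$$

This condition follows from the hypotheses of Theorem 2 in LSCS. They assume convexity and a global Lipschitz bound, and they tacitly take the iterates to lie in $\Theta$. Their constants satisfy $\|V\|\le\bar\sigma$, $\|W\|\le\bar\lambda$ and $\lambda_{\min}(V^\top WV)\ge\kappa_0$. In their "regular problem" assumption, fix one $\gamma$ and take $r=r_0$ and $\epsilon=\epsilon_\gamma$. Put
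$$
s=2Lr+\epsilon,\qquad \delta_\times=\bar\lambda s(s+2\bar\sigma)+\epsilon(s+\bar\sigma)^2,\qquad C=\frac{(\bar\sigma+s)(\bar\lambda+\epsilon)}{\kappa_0-\delta_\times}.
$$
Their item (a) requires $\delta_\times<\kappa_0$ and $\Phi_\epsilon(r)\le r$, where $\Phi_\epsilon(r)$ is $C(2Lr^2+\epsilon)$ plus nonnegative terms. This gives our (a). For $A$ and $M$ as in (b),
$$
\|A^\top MA-V^\top WV\|\le\|A^\top WA-V^\top WV\|+\|A^\top(M-W)A\|\le\delta_\times .
$$
Hence $\lambda_{\min}(A^\top MA)\ge\kappa_0-\delta_\times$, which gives our (b). Their item (c) is our (c) with the moment and Jacobian errors bounded uniformly over $\Theta$.

## B Proof of theorems under diverging batch size

Each application of Lemma 1 below involves finitely many points that tend to $0$ in probability. These points all lie in $B$ with probability tending to one. Similarly, once $A(\tau)\xrightarrow{p}V$, the matrix $\mathcal H\{A(\tau),\hat W_k\}$ exists with probability tending to one and converges in probability to $H$.

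### B.1 Proof of Theorem 1

Lemma 2 gives $\hat\theta_1=o_p(1)$. Let $k\ge2$, suppose $\hat\theta_i=o_p(1)$ for $i<k$, and let $\tau$ be the expansion points of step $k$. In Lemma 1 we then have $\omega_i=o_p(n_i)$. By (S), $A(\tau)\xrightarrow{p}V$ and $a(\tau)\xrightarrow{p}0$. Hence $\hat\theta_k=o_p(1)$ by (3.4). ∎

### B.2 Proof of Theorem 3

Let $k\le b$, and consider any random points satisfying
$$
\tau_i=o_p(N_i^{-1/4}),\qquad i=1,\ldots,k. \tag{B.1}
$$
Since $n_i\le N_i$, the quantities $\omega_i=n_i(L\|\tau_i\|+2\delta_i)$ in Lemma 1 satisfy
$$
\omega_i=O_p(N_i^{3/4}),\qquad \omega_i\|\tau_i\|=o_p(N_i^{1/2}).
$$
As $N_i\le N_k$, Lemma 1 and (S) give
$$
A(\tau)=V+o_p(1),\qquad a(\tau)=\bar g_k(0)+o_p(N_k^{-1/2}). \tag{B.2}
$$
Therefore, if the expansion points of step $k$ satisfy (B.1), then (3.4) and Assumption 4 yield
$$
\hat\theta_k=-H\bar g_k(0)+o_p(N_k^{-1/2})=O_p(N_k^{-1/2}). \tag{B.3}
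$$

We check (B.1) by induction. We have $\hat\theta_1=O_p(N_1^{-1/2})$, by Lemma 2 or by hypothesis. For the GMM start, this also gives (B.3) at $k=1$. Let $k\ge2$, and suppose $\hat\theta_i=O_p(N_i^{-1/2})$ for $i<k$. The points $\tau_i=\hat\theta_i$ with $i<k$ satisfy (B.1). So does $\tau_k=\hat\theta_{k-1}$, because $N_k=N_{k-1}+n_k=o(N_{k-1}^2)$. Thus (B.3) holds at step $k$, which completes the induction.

At $k=b$, (B.3) and Assumption 4 give (4.3). ∎

### B.3 Proof of Theorem 4

By Section B.2, the points $\tau=(\hat\theta_1,\ldots,\hat\theta_b)$ satisfy (B.1). From (3.1), (B.2) and (B.3),
$$
U_b=a(\tau)+A(\tau)\hat\theta_b=(I_q-VH)\bar g_b(0)+o_p(N_b^{-1/2}).
$$
Since $W^{1/2}(I_q-VH)=RW^{1/2}$, the first claim follows from Slutsky's theorem. If $W=\Sigma^{-1}$, then $\hat\Sigma^{-1/2}\sqrt{N_b}\,U_b\xrightarrow{d}RZ$ with $Z\sim\mathrm N(0,I_q)$. The matrix $R$ is an orthogonal projection of rank $q-p$, so $\|RZ\|^2\sim\chi^2_{q-p}$. ∎

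## C Proof of Theorem 2 under fixed batch size

Fix $\eta>0$, and work on the event where both (S) and the bounds in Assumption A.1(c) hold. We use Lemma 1 with $B=\Theta$ and $\delta_i=0$.

Let $k>b_0$, and suppose that all earlier iterates have norm at most $r$. The expansion points of step $k$ then satisfy $\|A(\tau)-V\|\le Lr+\epsilon$. By (3.4),
$$
\|\hat\theta_k\|\le C\left\{\|\bar g_k(0)\|+\frac{2L}{k}\sum_{i=1}^k\|\tau_i\|^2\right\}\le C(\epsilon+2Lr^2)\le r. \tag{C.1}
$$
By induction, (C.1) holds for all $k>b_0$.

Put $\Delta=\limsup_k\|\hat\theta_k\|\le r$. The first inequality in (C.1) gives $\Delta\le2CL\Delta^2\le2CLr\Delta$. Assumption A.1(a) implies $2CLr<1$, so $\Delta=0$.

Lemma 1, (S) and Cesàro averaging now give $\hat V_k=A(\tau)\to V$ and $a(\tau)\to0$. Hence $\hat U_k=a(\tau)+A(\tau)\hat\theta_{k-1}\to0$. The three limits hold with probability at least $1-\eta$ for every $\eta>0$, and so almost surely. ∎

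## D Lemmas and their proofs

**Lemma 1 (Taylor bound).** *Let (4.1) hold on a convex set $B\subset\Theta$ containing $0$. For $\tau_1,\ldots,\tau_k\in B$, put $\omega_i=n_i(L\|\tau_i\|+2\delta_i)$. Then*
$$
\|A(\tau)-\nabla\bar g_k(0)\|\le\frac1{N_k}\sum_{i=1}^k\omega_i,\qquad
\|a(\tau)-\bar g_k(0)\|\le\frac2{N_k}\sum_{i=1}^k\omega_i\|\tau_i\|.
$$

*Proof.* By (4.1), $\|\nabla G_i(s\tau_i)-\nabla G_i(0)\|\le\omega_i$ for $0\le s\le1$. Taking $s=1$ and summing over $i$ gives the first bound. For the second, note that
$$
G_i(\tau_i)-\nabla G_i(\tau_i)\tau_i-G_i(0)=\int_0^1\{\nabla G_i(s\tau_i)-\nabla G_i(\tau_i)\}\tau_i\,ds
$$
has norm at most $2\omega_i\|\tau_i\|$. ∎

The bounds hold sample by sample, so the points $\tau_i$ may depend on the data in any way.

The second lemma is classical (Hansen, 1982), and we prove it for completeness. It uses the uniform ergodic theorem. For stationary ergodic data and a function that is continuous in a compact parameter and has an integrable envelope, the mean is continuous and the sample averages converge to it uniformly, almost surely (Ranga Rao, 1962).

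**Lemma 2 (Offline start).** *Under Assumptions 1–3 and 5, the GMM estimator satisfies $\hat\theta_1=o_p(1)$. If Assumption 4 also holds, then $\hat\theta_1=O_p(n_1^{-1/2})$.*

*Proof.* The GMM criterion converges uniformly in probability to $\mu(\theta)^\top W\mu(\theta)$. This limit is continuous on the compact set $\Theta$ and vanishes only at $0$. It is therefore bounded away from zero outside each neighborhood of $0$, and so $\hat\theta_1=o_p(1)$.

With $\tau_1=\hat\theta_1$, we get $\omega_1=o_p(n_1)$ and hence $A(\tau)\xrightarrow{p}V$. Identity (3.4) and Lemma 1 give
$$
\|\hat\theta_1\|\le O_p(1)\|\bar g_1(0)\|+o_p(1)\|\hat\theta_1\|.
$$
Absorb the last term into the left side and apply Assumption 4. ∎

## E Additional results

These examples concern the scope of Theorem 3 and play no part in its proof. In both, $p=q=1$ and all weights equal $1$.

**Example 1 (A diverging number of batches).** Let the $x_t$ be iid $\mathrm N(0,1)$, and let $g(\theta,x)=\theta+\theta^2-x$ on $\Theta=[-1/4,1/4]$. Assumptions 1–5 hold in both regimes, with $\delta_i=0$. For an integer $m\to\infty$, take $N_1=m^2$ and $N_k=N_{k-1}^2/m$. Then $\inf_kn_k\to\infty$ and $\sup_{k\ge2}n_k/N_{k-1}^2\le1/m$. We show that (4.3) fails for a suitable $b=b(m)$.

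Let $\bar x_k$ be the mean of the first $N_k$ observations, and put $w_i=n_i/N_k$. Identity (3.4) reads
$$
\hat\theta_k=\frac{\bar x_k+\sum_iw_i\tau_i^2}{1+2\sum_iw_i\tau_i}.
$$
By the strong law, $\sup_k|\bar x_k|\le1/100$ with probability tending to one. On this event $\hat\theta_1+\hat\theta_1^2=\bar x_1$, and induction gives $|\hat\theta_k|\le1/10$ for all $k$.

Put $Y_k=\sqrt{N_k/m}\,\bar x_k$ and $Z_k=\sqrt{N_k/m}\,\hat\theta_k$. Since $w_k\ge1/2$ and $\sqrt{N_k/m}=N_{k-1}/m$, on the same event
$$
Z_k\ge\tfrac12\left(Y_k+\tfrac12Z_{k-1}^2\right)\quad\text{whenever }k\ge2\text{ and the right side is positive.} \tag{E.1}
$$

Each $Y_k$ is $\mathrm N(0,1/m)$. Thus $Y_k\ge16$ infinitely often with positive probability, and hence almost surely by the Hewitt–Savage law. Let $T\ge2$ be the first such index. The sum of the first $N_T$ observations is positive, and the later observations are iid given $T$. Chebyshev's inequality therefore gives $\mathbb P(Y_{T+j}<-j)\le1/(mj^2)$.

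So, outside a further event of probability at most $2/m$, we have $Y_{T+j}\ge-j$ for all $j\ge1$. Induction in (E.1) then gives $Z_{T+j}\ge8+j$ for all $j\ge0$. Choose $b(m)$ with $\mathbb P\{T>b(m)\}\le1/m$. Then $\sqrt{N_b}\,\hat\theta_b\ge8\sqrt m$ with probability tending to one.

**Example 2 (The square root in the dependence condition).** Without the square root, (4.2) holds whenever the variance is finite, by stationarity and orthogonality of the projections. The following construction, in the spirit of Herrndorf (1983), shows that this is insufficient.

Let $\xi_{j,t}$, for $j\ge1$ and $t\in\mathbb Z$, be independent and symmetric. Let $|\xi_{j,t}|=8^{j/2}$ with probability $8^{-j}$, and $\xi_{j,t}=0$ otherwise. Define the Haar filters by $u_0=1$ and
$$
u_j(z)=u_{j-1}(z)\frac{1+z^{2^{j-1}}}2,\qquad h_j(z)=u_{j-1}(z)\frac{1-z^{2^{j-1}}}2 .
$$
With $\mathsf B$ the backshift operator, put $x_t=\sum_{j\ge1}h_j(\mathsf B)\xi_{j,t}$. The summands are independent and centered, with variances $2^{-j}$. Hence $x_t$ is a stationary ergodic function of the iid innovations $(\xi_{j,s})_{j\ge1}$, $s\le t$.

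On the unit circle $|h_j|^2=|u_{j-1}|^2-|u_j|^2$, and $u_j(z)\to0$ for $z\ne1$. Thus $\sum_j|h_j|^2=1$ almost everywhere. The $x_t$ are therefore uncorrelated, with variance and long-run variance $1$.

Since $h_j(z)=(1-z)c_j(z)$ for a polynomial $c_j$ of degree $2^j-2$, the sum $\sum_{t=1}^nh_j(\mathsf B)\xi_{j,t}$ telescopes. It involves fewer than $2^{j+1}$ of the variables $\xi_{j,t}$. Consequently, for every $n$,
$$
\mathbb P\left(\sum_{t=1}^nx_t\ne0\right)\le\sum_{j\ge1}2^{j+1}8^{-j}=\frac23 .
$$
Take $g(\theta,x)=x-\theta$ on $\Theta=[-1,1]$ and $b=1$. All the printed assumptions of Theorem 3 in LSCS hold, but $\mathbb P(\hat\theta_1=0)\ge1/3$ for every $n_1$. This rules out the limit $\mathrm N(0,1)$.
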